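\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{mthd}{Method}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SOL}{\mathrm{SOL}}

\begin{document}

\title{On the Diagonal Shift in Projected Type Iteration Methods for Monotone Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The projected type iteration method of Kumar, Deepmala and Das adds the diagonal matrix $I+D_{\A}$ to both parts of a splitting $\A=\M-\N$. We ask what this shift does when $\A$ is positive definite or semidefinite and not necessarily symmetric. For $\M=\A$, the shift can turn a contraction into a map that is nonexpansive in no norm. We prove that the method nevertheless converges linearly for every diagonally stable matrix and every nonnegative diagonal shift. For positive semidefinite $\A$, it converges on all solvable problems if and only if $(2I+D_{\A})^{-1}\A$ has no nonzero purely imaginary eigenvalue. This includes all symmetric semidefinite problems, on which the unshifted method can cycle. We also give a sufficient condition for general splittings, and show that the Gauss--Seidel and SOR versions can fail for symmetric positive definite matrices of order three.
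\end{abstract}

\section{Introduction}
Convex quadratic programs, contact problems and many equilibrium models lead to linear complementarity problems whose matrices are positive semidefinite but need not be $H$-matrices; see \cite{CPS}. Given $\A\in\R^{n\times n}$ and $\sigma\in\R^n$, the problem LCP$(\sigma,\A)$ asks for $\lambda\in\R^n$ such that
\begin{equation}\label{lcp}
\lambda\ge0,\qquad \A\lambda+\sigma\ge0,\qquad \lambda^T(\A\lambda+\sigma)=0.
\end{equation}
Large instances are commonly solved by projected methods \cite{Man} or by modulus-based methods \cite{Bok,Bai}. A recent survey is \cite{Rev}.

Kumar, Deepmala and Das \cite{KDD} proposed the projected type iteration
\begin{equation}\label{it}
(\M+I+S)\lambda^{(k+1)}=(\N+S)\lambda^{(k)}+|(\A-I)\lambda^{(k)}+\sigma|-\sigma,
\end{equation}
where $\A=\M-\N$, $S=I+D_{\A}$ and $D_{\A}$ is the diagonal part of $\A$. The shift $S$ is its distinguishing feature, since $S=0$ gives a method of Wu and Li \cite{WL}. Both convergence theorems of \cite{KDD} rest on the condition
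\begin{equation}\label{old}
\rho\big(|(\M+I+S)^{-1}|\,(|\N+S|+|\A-I|)\big)<1,
\end{equation}
which makes the iteration a contraction in a weighted maximum norm.

For $\M=\A$ and $S=0$, iteration \eqref{it} is the classical modulus method \cite{Bok} in other variables. It is a contraction in the norm $\|(\A+I)\cdot\|_2$ for every positive definite $\A$, but it can cycle for semidefinite $\A$. This suggests a question which, to our knowledge, has not been considered. \emph{Does convergence on positive definite problems survive the shift, and does the shift gain anything?}

In this article, we answer both parts affirmatively for $\M=\A$. The contraction property can be lost (Example \ref{ex2}), but linear convergence survives every nonnegative diagonal shift (Theorem \ref{pd}). A positive shift also gives convergence on semidefinite problems, apart from one spectral obstruction which we determine exactly (Theorem \ref{psd}). The main tool is a scalar inequality, which also yields a convergence condition for general splittings (Theorem \ref{gen}).

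Two lines of recent work are closest to ours. First, when $\M=\A$ and $I+S=\gamma I$, iteration \eqref{it} is a Douglas--Rachford scheme with step sizes $\alpha=1/\gamma$, $\beta=1$ and relaxation $2\alpha/\beta$. Ryu \cite{Ryu} showed that unequal step sizes can cause divergence for general monotone operators. Nilsson, \AA kerman and Giselsson \cite{NAG} proved convergence when the first operator is a subdifferential and the relaxation is strictly below $\min\{2,2\alpha/\beta\}$; see \cite{San} for variable relaxation. Our iteration lies on the boundary excluded in \cite{NAG}, its first operator may be nonsymmetric, and its step size ratio varies with the coordinate. Second, for large shifts \eqref{it} approximates the differential equation of a firing-rate network with unequal time constants. Global exponential stability of such networks under diagonal stability was a long-standing conjecture \cite{Ret}, recently proved in \cite{FR}. Our results concern the discrete iteration with its prescribed step, require no largeness of the shift, and include semidefinite problems.

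The rest of the article is arranged as follows. Section 2 collects notation and known results. Section 3 rewrites the method and proves the scalar inequality. Section 4 contains the convergence theorems and the failure of the triangular splittings. Section 5 gives three exact examples, and Section 6 concludes.

\section{Preliminaries}
We write $\A=D_{\A}-L_{\A}-U_{\A}$, with $L_{\A}$ strictly lower and $U_{\A}$ strictly upper triangular. Minima, absolute values and the parts $x_{\pm}=\max\{\pm x,0\}$ are taken componentwise. For a sequence, $\Delta x^{(k)}=x^{(k+1)}-x^{(k)}$. The solution set of \eqref{lcp} is denoted by $\SOL$. It is the zero set of the residual $\min\{\lambda,\A\lambda+\sigma\}$. Linear convergence means that the error is $O(q^k)$ for some $q<1$.

\begin{defn}
A matrix $\A$, symmetric or not, is positive definite (semidefinite) if $x^T\A x>0$ ($\ge0$) for all $x\neq0$. It is diagonally stable (semistable) if $X\A$ is positive definite (semidefinite) for some positive diagonal matrix $X$.
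\end{defn}

\begin{defn}
A weighted $p$-norm is a norm $\|x\|=(\sum_i\omega_i|x_i|^p)^{1/p}$ with $1\le p<\infty$ and all $\omega_i>0$. The induced matrix norm is denoted in the same way.
\end{defn}

\begin{lem}[\cite{CPS}]\label{uniq}
A diagonally stable matrix $\A$ is a $P$-matrix, so LCP$(\sigma,\A)$ has exactly one solution for every $\sigma$.
\end{lem}

\begin{lem}[\cite{Rob,LT}]\label{eb}
If $\SOL\ne\emptyset$, there are $c_0,\epsilon_0>0$ such that $\dist(\lambda,\SOL)\le c_0\|r\|_2$ for every $\lambda\in\R^n$ whose residual $r$ satisfies $\|r\|_2\le\epsilon_0$.
\end{lem}

\begin{lem}[Householder--John; see \cite{Ort}]\label{hj}
If $\A$ is symmetric positive definite and $K+K^T-\A$ is positive definite, then $\rho(I-K^{-1}\A)<1$.
\end{lem}

\section{Main results}
Let $S$ be a nonnegative diagonal matrix such that $\Q=\M+I+S$ is nonsingular. Put
\[
w^{(k)}=\A\lambda^{(k)}+\sigma,\qquad r^{(k)}=\min\{\lambda^{(k)},w^{(k)}\},\qquad s^{(k)}=w^{(k)}-r^{(k)},
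\]
and $T=I-2\A\Q^{-1}$. We first express the iteration through the residual.

\begin{thm}\label{form}
Iteration \eqref{it} is equivalent to
\begin{equation}\label{res}
\Q\,\Delta\lambda^{(k)}=-2r^{(k)}.
\end{equation}
Its iterates satisfy
\begin{equation}\label{rrec}
r^{(k)}+\Delta w^{(k)}=Tr^{(k)},\qquad r^{(k+1)}=Tr^{(k)}-\Delta s^{(k)}.
\end{equation}
\end{thm}
\begin{proof}
Since $|w-\lambda|=w+\lambda-2\min\{\lambda,w\}$, the right side of \eqref{it} equals $\Q\lambda^{(k)}-2r^{(k)}$. This proves \eqref{res}. Now $\Delta w^{(k)}=-2\A\Q^{-1}r^{(k)}$ and $\Delta w^{(k)}=\Delta r^{(k)}+\Delta s^{(k)}$ give \eqref{rrec}.
\end{proof}

If $r^{(k)}$ is replaced by $w^{(k)}$ in \eqref{res}, then $w^{(k+1)}=Tw^{(k)}$. Thus $T$ describes the same splitting applied to the linear system $\A\lambda+\sigma=0$.

\begin{mthd}[\cite{KDD}, with an arbitrary shift]\label{m}\ \\
\textbf{Step 1}: Choose $\lambda^{(0)}\in\R^n$ and put $k=0$.\\
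\textbf{Step 2}: Compute $r^{(k)}$ and $\lambda^{(k+1)}=\lambda^{(k)}-2\Q^{-1}r^{(k)}$.\\
\textbf{Step 3}: Increase $k$ by one and repeat Step 2.
\end{mthd}

For $S=I+D_{\A}$ we have the following special cases.
\begin{enumerate}
\item The full splitting $\M=\A$ gives $\Q=\A+2I+D_{\A}$.
\item The Jacobi splitting $\M=D_{\A}$ (NPJ) gives $\Q=2(I+D_{\A})$.
\item The SOR splitting $\M=\alpha^{-1}D_{\A}-L_{\A}$ (NPSOR) gives $\Q=(1+\alpha^{-1})D_{\A}-L_{\A}+2I$. The case $\alpha=1$ is the Gauss--Seidel method (NPGS).
\end{enumerate}
In \cite{KDD} the iterates are denoted by $\zeta_+^{(k)}$, but the displayed recursion is \eqref{it}, which contains no projection. We study it as displayed. For NPJ with $D_{\A}\ge0$ and $\lambda^{(0)}\ge0$, a projection onto the nonnegative orthant changes nothing, because $r^{(k)}\le\lambda^{(k)}$. For the full splitting it can destroy convergence (Example \ref{ex3}).

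The next result constructs a function that is comparable to a power of the residual and that accounts for the nonlinear term $\Delta s^{(k)}$ in \eqref{rrec}, one coordinate at a time.

\begin{thm}\label{key}
Let $1\le p<\infty$, $0\le\tau\le1$, $\gamma\ge2-\tau$ and $a=(2-\tau)/\gamma$. There is a function $V:\R^2\to\R$ such that, with $r=\min\{x,w\}$,
\begin{equation}\label{V1}
|r|^p\le V(x,w)\le a^{-1}|r|^p,
\end{equation}
and such that $\gamma(x'-x)+\tau(w'-w)=-2r$ implies
\begin{equation}\label{V2}
V(x',w')\le V(x,w)-|r|^p+|r+w'-w|^p.
\end{equation}
\end{thm}
\begin{proof}
Let $\Phi(t)=|t|^p$, and let $\varphi$ be its right derivative, which is nondecreasing. Put $b=\tau/\gamma$, so that $0\le b\le a\le1$. Put also $c=a^{-1}-1$ and $\beta=b/(1+b)$. For a point $(x,w)$ let
\[
s=(w-x)_+,\qquad z=(1-\beta)x+\beta w,\qquad G(z,s)=\int_0^s\varphi(z-\beta t)\,dt.
\]
Define $V=\Phi(r)+W$, where
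\[
W=\begin{cases}c\,\Phi(x),&x<0,\\ \min\{c\,\Phi(x),\,G(z,s)\},&x\ge0.\end{cases}
\]
If $x<0$, then $r\le x<0$. If $x\ge0$ and $s=0$, then $W=0$. If $x\ge0$ and $s>0$, then $r=x$, and $G(z,s)\ge0$ because $z-\beta t=x+\beta(s-t)$. In each case $0\le W\le c\,\Phi(r)$, which proves \eqref{V1}.

Let primes denote values at $(x',w')$, and put $\delta=r+w'-w$. Then
\[
x'=x-ar-b\delta,\qquad w'=s+\delta,\qquad z'=z-\frac{a+b}{1+b}\,r.
\]
We must show that $V'\le W+\Phi(\delta)$. Convexity of $\Phi$ and $b\le a$ give
\begin{equation}\label{cvx}
a^{-1}\Phi\big((1-a)\xi-b\delta\big)\le c\,\Phi(\xi)+\Phi(\delta)\qquad(\xi\in\R).
\end{equation}

\noindent Case 1. Suppose $x'<0$. Since $r\le x$, we have
\[
0>x'\ge-(1-a)x_--b\delta.
\]
Also $c\,\Phi(x_-)\le W$. If $x'\le w'$, then $V'=a^{-1}\Phi(x')$, and \eqref{cvx} with $\xi=-x_-$ gives the claim. If $w'<x'$, then $\delta\le w'=r'<0$. Hence $\Phi(r')\le\Phi(\delta)$ and $0>x'\ge-x_-$. The latter gives $W'\le c\,\Phi(x_-)\le W$, and the claim follows.

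\smallskip
\noindent Case 2. Suppose $x'\ge0$. The locally Lipschitz function $h(t)=\Phi(w'-t)+G(z',t)$ has derivative $\varphi(z'-\beta t)-\varphi(w'-t)$ almost everywhere, and
\[
(z'-\beta t)-(w'-t)=(1-\beta)\big(t-(w'-x')\big).
\]
Hence $h$ attains its minimum over $t\ge0$ at $s'=(w'-x')_+$. Therefore
\[
V'\le h(s')\le h(s)=\Phi(\delta)+G(z',s).
\]
This proves the claim if $s=0$. It also proves it if $s>0$, $x\ge0$ and $W=G(z,s)$, since then $r=x\ge0$ and $z'\le z$.

There remains the possibility that $s>0$ and $W=c\,\Phi(x)$. Then $r=x$ and $x'=(1-a)x-b\delta$. If $r'\ge0$, then $V'\le a^{-1}\Phi(r')\le a^{-1}\Phi(x')$, and \eqref{cvx} with $\xi=x$ gives the claim. If $r'<0$, then $\delta\le w'=r'<0\le x'$, so $W'=0$ and $V'\le\Phi(\delta)$.
\end{proof}

For $p=2$ and $\tau=0$, the branch $\Phi(r)+G=r^2+2xs$ is twice Fukushima's regularized gap function \cite{Fuk}. Estimating a storage function through increments of the variables, as in \eqref{V2}, follows the idea of $\delta$-passivity of Fox and Shamma \cite{FS}.

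The following observation will be used for the negative results. For $\mathcal I\subseteq\{1,\dots,n\}$, let $\A_{\mathcal I}$ be $\A$ with the rows indexed by $\mathcal I$ replaced by the corresponding rows of $I$. Put $J_{\mathcal I}=I-2\Q^{-1}\A_{\mathcal I}$.

\begin{lem}\label{obs}
Suppose that $|\mathcal I|\le1$ and that $J_{\mathcal I}$ has an eigenvalue of modulus one other than $1$. Then Method \ref{m} fails to converge for some solvable LCP$(\sigma,\A)$ and some $\lambda^{(0)}\ge0$.
\end{lem}
\begin{proof}
Let $w^*$ and $\lambda^*$ be the indicator vectors of $\mathcal I$ and of its complement, and let $\sigma=w^*-\A\lambda^*$. Then $\lambda^*\in\SOL$. For small $e$ the residual at $\lambda^*+e$ is $\A_{\mathcal I}e$, so the next iterate is $\lambda^*+J_{\mathcal I}e$. On some real invariant line or plane, $J_{\mathcal I}$ is similar to $-1$ or to a nontrivial rotation. A sufficiently small nonzero $e$ in this subspace has an orbit that stays small and does not converge. Replacing $e$ by $-e$ if necessary gives $\lambda^*+e\ge0$.
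\end{proof}

\section{Convergence analysis}
We begin with an arbitrary splitting. The hypothesis resembles the norm condition of Bai \cite{Bai} for the modulus-based method, but the shift does not have to be counted in the remainder $E$.

\begin{thm}\label{gen}
Write $\Q=\Gamma+\tau\A+E$, where $0\le\tau\le1$ and $\Gamma=\diag(\gamma_i)$ with all $\gamma_i\ge2-\tau$. In a weighted $p$-norm put
\[
\kappa=\|T\|,\qquad\varepsilon=\|E\Q^{-1}\|,\qquad a=(2-\tau)/\max_i\gamma_i.
\]
If $\kappa+2\varepsilon<1$, then Method \ref{m} converges linearly to a solution for all $\sigma$ and $\lambda^{(0)}$. If moreover $E=0$, then
\begin{equation}\label{rate}
\|r^{(k)}\|^p\le a^{-1}\big(1-a(1-\kappa^p)\big)^k\,\|r^{(0)}\|^p.
\end{equation}
\end{thm}
\begin{proof}
Let $V_i$ be the function of Theorem \ref{key} for $\gamma=\gamma_i$.

Suppose first that $E=0$. Then $\Gamma\Delta\lambda^{(k)}+\tau\Delta w^{(k)}=-2r^{(k)}$. Put $\mathcal V_k=\sum_i\omega_iV_i(\lambda_i^{(k)},w_i^{(k)})$. By \eqref{rrec}, \eqref{V1} and \eqref{V2},
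\[
\|r^{(k)}\|^p\le\mathcal V_k\le a^{-1}\|r^{(k)}\|^p,\qquad
\mathcal V_{k+1}\le\mathcal V_k-(1-\kappa^p)\|r^{(k)}\|^p.
\]
These inequalities give \eqref{rate}.

For general $E$, let $H=2(\Gamma+\tau I)^{-1}$, whose diagonal entries lie in $(0,1]$. Define
\[
y^{(0)}=0,\qquad y^{(k+1)}=(I-H)y^{(k)}+HE\Q^{-1}r^{(k)}.
\]
Fix $m$, and for any sequence write $[x]=(\sum_{k=0}^m\|x^{(k)}\|^p)^{1/p}$. By convexity,
\[
|y_i^{(k+1)}|^p\le(1-H_{ii})|y_i^{(k)}|^p+H_{ii}\,|(E\Q^{-1}r^{(k)})_i|^p.
\]
Summing over $0\le k\le m$, and then over $i$ with weights $\omega_i/H_{ii}$, gives $[y]\le\varepsilon[r]$. At each step,
\[
\Gamma\Delta\lambda+\tau\Delta w=-2r+2E\Q^{-1}r,\qquad(\Gamma+\tau I)\Delta y=-2y+2E\Q^{-1}r.
\]
Subtraction gives
\[
\Gamma\Delta(\lambda-y)+\tau\Delta(w-y)=-2(r-y)=-2\min\{\lambda-y,\,w-y\}.
\]
So Theorem \ref{key} applies to the coordinates of $(\lambda-y,w-y)$. Summing \eqref{V2} over $k<m$, and using \eqref{V1} at $k=0$ and $k=m$, we obtain
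\[
[r-y]^p\le a^{-1}\|r^{(0)}\|^p+\sum_{k<m}\|Tr^{(k)}-y^{(k+1)}\|^p.
\]
Minkowski's inequality yields $[r]\le a^{-1/p}\|r^{(0)}\|+\kappa[r]+2[y]$. Letting $m\to\infty$,
\[
\sum_{k\ge0}\|r^{(k)}\|^p\le C\|r^{(0)}\|^p,\qquad C=a^{-1}(1-\kappa-2\varepsilon)^{-p}.
\]
Any iterate may serve as the initial vector. Hence the tails $R_k=\sum_{j\ge k}\|r^{(j)}\|^p$ satisfy $R_k\le C(R_k-R_{k+1})$, that is, $R_{k+1}\le(1-C^{-1})R_k$. Thus $r^{(k)}\to0$ linearly. By \eqref{res}, $\lambda^{(k)}$ converges linearly to a point with zero residual.
\end{proof}

When $E=0$, the only hypothesis is that the iteration for the \emph{linear system} contracts its residual in a weighted $p$-norm. We now apply this to diagonally stable matrices.

\begin{thm}\label{pd}
Let $X\A$ be positive definite, where $X$ is a positive diagonal matrix. Suppose that one of the following holds:
\begin{enumerate}
\item[(1)] $\M=\A$, and $S$ is any nonnegative diagonal matrix;
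\item[(2)] $\M=D_{\A}$, $S=I+D_{\A}$, and $2X\A-\A^TX(I+D_{\A})^{-1}\A$ is positive definite.
\end{enumerate}
Then $\Q$ is nonsingular, and Method \ref{m} converges linearly to the unique solution for all $\sigma$ and $\lambda^{(0)}$.
\end{thm}
\begin{proof}
We have $\Q=\Gamma+\tau\A$, with $\tau=1$, $\Gamma=I+S$ in (1), and $\tau=0$, $\Gamma=2(I+D_{\A})$ in (2). In both cases $\gamma_i\ge2-\tau$. In the norm $\|x\|^2=x^TX\Gamma^{-1}x$, expansion gives
\begin{equation}\label{cay}
\|\Q d\|^2-\|(\Q-2\A)d\|^2=4\,d^TX\A d-4(1-\tau)\|\A d\|^2.
\end{equation}
The right side is positive for $d\neq0$. Hence $\Q$ is nonsingular and $\|T\|<1$. Theorem \ref{gen} applies with $p=2$ and $E=0$, and gives the explicit bound \eqref{rate}. Uniqueness follows from Lemma \ref{uniq}.
\end{proof}

For semidefinite matrices, a bound on the residual no longer bounds the iterates. We therefore combine Theorem \ref{key} with a Bregman distance, a device also used in \cite{NAG}.

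\begin{lem}\label{stab}
Let $\A$ be positive semidefinite, let $\M=\A$, and let $S$ be a positive diagonal matrix. There is a constant $C$, depending only on $\A$ and $S$, such that
\begin{equation}\label{qm}
\|r^{(j)}\|_2\le C\|r^{(k)}\|_2\qquad(j\ge k)
\end{equation}
and, for every $\lambda^*\in\SOL$,
\begin{equation}\label{bd}
\sup_k\|\lambda^{(k)}-\lambda^*\|_2^2+\sum_{k\ge0}\|\Delta s^{(k)}\|_2^2\le C\|\lambda^{(0)}-\lambda^*\|_2^2.
\end{equation}
\end{lem}
\begin{proof}
Put $\Gamma=I+S=\diag(\gamma_i)$, so that $\gamma_i>1$ and $\Q=\Gamma+\A$ is nonsingular. We omit the index $k$. Each coordinate satisfies
\begin{equation}\label{node}
\gamma_i\Delta\lambda_i+\Delta w_i=-2r_i,
\end{equation}
and hence $(r_i+\Delta w_i)^2-r_i^2=-\gamma_i\Delta\lambda_i\Delta w_i$. Take $V_i$ from Theorem \ref{key} with $p=2$, $\tau=1$, $\gamma=\gamma_i$, and put $Y_i=V_i(\lambda_i,w_i)/\gamma_i$. Then
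\begin{equation}\label{I}
r_i^2/\gamma_i\le Y_i\le r_i^2,\qquad\Delta Y_i\le-\Delta\lambda_i\Delta w_i.
\end{equation}
Since $\Delta\lambda^T\Delta w\ge0$, the sum $\sum_iY_i$ is nonincreasing. This proves \eqref{qm}.

Put $v=\lambda-w$ and $u=v_+=\lambda-r$, and note that $s=v_-$. Stars denote values at $\lambda^*$, so $u^*=\lambda^*$ and $s^*=w^*$. Let $e=\lambda-\lambda^*$ and $f=w-w^*=\A e$. Then
\begin{equation}\label{mon}
(e_i-r_i)(f_i-r_i)=(u_i-u_i^*)(s_i-s_i^*)=-u_is_i^*-u_i^*s_i\le0.
\end{equation}
Fix a coordinate and omit its index as well. With $g=(\gamma+1)/2$, equation \eqref{node} gives
\begin{equation}\label{ext}
e+g\Delta e=u-u^*+\tfrac12\Delta v,\qquad f+g\Delta f=s-s^*-\tfrac\gamma2\Delta v.
\end{equation}
Let $\psi(v)=\frac\gamma2v^2-\frac{\gamma-1}2v_-^2$, so that $\psi'(v)=\gamma u-s$. The slopes of $\psi'$ are $1$ and $\gamma$. Hence $B=\psi(v)-\psi(v^*)-\psi'(v^*)(v-v^*)$ satisfies
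\[
\tfrac12(v-v^*)^2\le B\le\tfrac\gamma2(v-v^*)^2.
\]
Since $su=0$, we have $\frac12\Delta(s^2)+s\Delta v=\frac12(\Delta s)^2+s(u+\Delta u)\ge\frac12(\Delta s)^2$. It follows that
\[
\Delta B\le\big(\gamma(u-u^*)-(s-s^*)\big)\Delta v+\tfrac\gamma2(\Delta v)^2-\tfrac{\gamma-1}2(\Delta s)^2.
\]
Multiply the two identities in \eqref{ext}. Using the last inequality and \eqref{mon}, we get
\begin{equation}\label{II}
ef+g\,\Delta(ef)+(g^2-g)\,\Delta e\,\Delta f\le-\tfrac12\Delta B-\tfrac{\gamma-1}4(\Delta s)^2.
\end{equation}

The coefficient $g^2-g$ varies with the coordinate, and we use \eqref{I} to make it uniform. Restore the index $i$, put $\bar g=\max_ig_i$, and for $\mu\ge\bar g^2$ define
\[
F=\sum_i\Big(\tfrac12B_i+g_ie_if_i+(\mu-g_i^2+g_i)Y_i\Big).
\]
By \eqref{I}, \eqref{II} and semidefiniteness,
\begin{equation}\label{dec}
\Delta F+\sum_i\tfrac{\gamma_i-1}4(\Delta s_i)^2\le-e^T\A e-\mu\,\Delta e^T\A\,\Delta e\le0.
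\end{equation}

It remains to compare $F$ with $\|e\|_2^2$. We have $|r_i|\le|e_i|+|f_i|$, and \eqref{mon} gives $e_if_i\le r_i(e_i+f_i-r_i)$. Thus
\[
\sum_ig_ie_if_i=\bar g\,e^T\A e-\sum_i(\bar g-g_i)e_if_i\ge-C_1\|r\|_2\|e\|_2,
\]
where $C_1$ depends only on $\A$ and $S$. Also $e=r+u-u^*$ gives $\|e\|_2^2\le2\|r\|_2^2+2\|v-v^*\|_2^2$. Therefore
\[
F\ge\tfrac18\|e\|_2^2-C_1\|r\|_2\|e\|_2+\Big(\frac{\mu-\bar g^2}{\max_i\gamma_i}-\frac14\Big)\|r\|_2^2\ge\tfrac1{16}\|e\|_2^2
\]
for a sufficiently large $\mu$ depending only on $\A$ and $S$. For this $\mu$ every term of $F$ is at most a constant times $\|e\|_2^2$, since $v-v^*=e-f$. Summing \eqref{dec} now gives \eqref{bd}.
\end{proof}

\begin{thm}\label{psd}
Let $\A$ be diagonally semistable, let $\M=\A$, and let $S$ be a positive diagonal matrix, for instance $S=I+D_{\A}$. The following are equivalent:
\begin{enumerate}
\item[(1)] $(I+S)^{-1}\A$ has no nonzero purely imaginary eigenvalue;
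\item[(2)] whenever LCP$(\sigma,\A)$ is solvable, Method \ref{m} converges linearly to a solution from every initial vector;
\item[(3)] whenever LCP$(\sigma,\A)$ is solvable, Method \ref{m} converges from every nonnegative initial vector.
\end{enumerate}
In particular, (2) holds for every symmetric positive semidefinite $\A$.
\end{thm}
\begin{proof}
Let $X$ be a positive diagonal matrix with $X\A$ positive semidefinite. The iteration and all three statements are preserved when $\A,\sigma,\lambda$ are replaced by $X^{1/2}\A X^{-1/2}$, $X^{1/2}\sigma$, $X^{1/2}\lambda$. So we may assume that $\A$ is positive semidefinite. The similar matrices $T$ and $J_\emptyset$ have the eigenvalues $(1-\nu)/(1+\nu)$, where $\nu$ runs over the eigenvalues of $(I+S)^{-1}\A$. Hence (3) implies (1) by Lemma \ref{obs}. Clearly (2) implies (3).

Assume (1). Let $\lambda^*$ be a solution nearest to $\lambda^{(0)}$, and put $d_0=\|\lambda^{(0)}-\lambda^*\|_2$. Below, $C$ denotes constants depending only on $\A$ and $S$.

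By \eqref{cay} with $\tau=1$, the powers of $T$ are bounded, so its eigenvalues of modulus one are semisimple. By (1), the only possible such eigenvalue is $1$. Hence $\sum_j\|(T-I)T^j\|_2<\infty$. From \eqref{rrec},
\[
\Delta r^{(k)}=(T-I)T^kr^{(0)}-\sum_{j<k}(T-I)T^{k-1-j}\Delta s^{(j)}-\Delta s^{(k)}.
\]
Young's convolution inequality, \eqref{bd} and $\|r^{(0)}\|_2\le Cd_0$ give
\[
\sum_{k\ge0}\|\Delta r^{(k)}\|_2^2\le Cd_0^2.
\]

Let $m\ge1$ be an integer. Divide the indices $0\le k<m^4$ into $m^3$ consecutive blocks of length $m$. On some block $j\le k<j+m$, the sum of $\|\Delta r^{(k)}\|_2^2$ is at most $Cd_0^2/m^3$. By the Cauchy--Schwarz inequality, $\|r^{(k)}-r^{(j)}\|_2\le Cd_0/m$ throughout this block. On the other hand, \eqref{res} and \eqref{bd} give
\[
\Big\|\frac1m\sum_{k=j}^{j+m-1}r^{(k)}\Big\|_2=\frac1{2m}\big\|\Q(\lambda^{(j)}-\lambda^{(j+m)})\big\|_2\le\frac{Cd_0}m.
\]
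Hence $\|r^{(j)}\|_2\le Cd_0/m$. By \eqref{qm}, a bound of the same form holds for all later residuals, so $r^{(k)}\to0$. Restarting the argument at $\lambda^{(k)}$ gives
\[
\|r^{(k+m^4)}\|_2\le\frac Cm\,\dist(\lambda^{(k)},\SOL)\qquad(k\ge0,\ m\ge1).
\]
Fix $m\ge2Cc_0$, with $c_0$ from Lemma \ref{eb}. Then $\|r^{(k+m^4)}\|_2\le\frac12\|r^{(k)}\|_2$ for all large $k$. So $r^{(k)}\to0$ linearly, and (2) follows from \eqref{res}.

Finally, if $\A$ is symmetric, then $(I+S)^{-1}\A$ has real eigenvalues and (1) holds.
\end{proof}

Some restriction on the splitting is necessary. Unlike classical projected SOR \cite{Man}, the triangular versions of Method \ref{m} can fail on symmetric positive definite problems.

\begin{thm}\label{sor}
For every $\alpha>0$ there are a symmetric positive definite $\A\in\R^{3\times3}$, a vector $\sigma$ and an initial vector $\lambda^{(0)}\ge0$ for which NPSOR does not converge. If $\alpha\le1$, which includes NPGS, this happens although $\rho(T)<1$.
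\end{thm}
\begin{proof}
Put $\ell=1+\alpha^{-1}$, choose $0<\theta<1/(3\ell-1)$, and let
\[
\B=\begin{bmatrix}1&1&1\\1&3&1-\theta\\1&1-\theta&1+\theta^2\end{bmatrix}.
\]
This is the Gram matrix of the independent vectors $(1,0,0)$, $(1,1,1)$, $(1,-\theta,0)$, so it is positive definite. Let $\Q_0=\ell D_{\B}-L_{\B}$, and let $\B_0$ be $\B$ with its second row replaced by zero. For $\A=t\B$ we have $J_{\{2\}}\to I-2\Q_0^{-1}\B_0$ as $t\to\infty$. The second row of $\Q_0$ is $(1,3\ell,0)$, so
\[
\det(\B_0+y\Q_0)=y\big((3\ell-1)\theta^2-\theta\big)+O(y^2)\qquad(y\to0).
\]
This determinant is negative for small $y>0$. It is positive for large $y$, because $\det\Q_0>0$. Hence it vanishes at some $y>0$, and $I-2\Q_0^{-1}\B_0$ has the eigenvalue $1+2y$. Fix $t$ so large that $\rho(J_{\{2\}})>1$.

Now move $\A$ along the segment from $t\B$ to $tD_{\B}$, which consists of positive definite matrices. At the diagonal end, the eigenvalues of $J_{\{2\}}$ have the form $1-2d/(\ell d+2)$ or $1-2/(\ell d+2)$ with $d>0$, so they lie in $(-1,1)$. By continuity, $\rho(J_{\{2\}})=1$ for some $\A$ on the segment. The number $1$ is not an eigenvalue, because $\det\A_{\{2\}}$ is a principal minor of $\A$. Lemma \ref{obs} gives the first assertion.

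A symmetric positive definite matrix of order three has $3D_{\A}-\A$ positive semidefinite. For $\alpha\le1$ we have $\ell\ge2$, so
\[
\tfrac12(\Q+\Q^T)-\A=(\ell-\tfrac12)D_{\A}-\tfrac12\A+2I
\]
is positive definite. Lemma \ref{hj} with $K=\Q/2$ gives $\rho(T)<1$.
\end{proof}

\section{Numerical examples}
The following examples use the full splitting $\M=\A$. All computations are exact.

\begin{ex}\label{ex1}
Let $\A=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$ and $\sigma=\lambda^{(0)}=(1,1)^T$. The only solution is $0$. For $S=0$ the iterates are $\lambda^{(k)}=(-1)^k(1,1)^T$. For $S=I+D_{\A}$ they are $\lambda^{(k)}=3^{-k}(1,1)^T$. Thus Theorem \ref{psd} is false without the shift.
\end{ex}

\begin{ex}\label{ex2}
Let $\A=\begin{bmatrix}1&8\\-8&1\end{bmatrix}$, which is positive definite, and let $S=I+D_{\A}$. Since $\A-I$ is nonsingular, each $J_{\mathcal I}$ is the derivative of the iteration map on a nonempty open set, for every $\sigma$. We have
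\[
J_{\{1\}}=\frac1{10}\begin{bmatrix}-7&2\\6&9\end{bmatrix},\qquad
J_{\{2\}}=\frac1{10}\begin{bmatrix}9&-6\\-2&-7\end{bmatrix},
\]
and $\rho(J_{\{1\}}J_{\{2\}})=(83+\sqrt{1264})/100>1$. Hence the map is nonexpansive in no norm. In particular \eqref{old} fails, as does any other condition that makes one step a contraction. Nevertheless, \eqref{rate} applies in the Euclidean norm with $a=1/3$ and $\kappa^2=17/20$. For all $\sigma$ and $\lambda^{(0)}$ it gives
\[
\|r^{(k)}\|_2^2\le3\,(19/20)^k\,\|r^{(0)}\|_2^2.
\]
\end{ex}

\begin{ex}\label{ex3}
Let $n=29$, $v=(2,\dots,2,1)^T$, $\A=vv^T+\diag(1,\dots,1,0)$ and $S=I+D_{\A}$. The matrix $\A$ is symmetric positive definite. Write $(x;y)$ for the vector with $28$ entries $x$ followed by one entry $y$. Then
\[
\A(x;y)=(113x+2y;\,56x+y),\qquad\Q(x;y)=(120x+2y;\,56x+4y).
\]
Table \ref{tab} shows two steps for $\sigma=(-5152;0)$. Since $(\lambda^{(2)})_+=\lambda^{(0)}$, projecting each iterate onto the nonnegative orthant produces a cycle of length two. Without the projection, the sequence converges by Theorem \ref{pd}.
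\end{ex}

\begin{table}[ht]
\centering
\caption{Two steps of Method \ref{m} in Example \ref{ex3}.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$&$\lambda^{(k)}$&$w^{(k)}$&$r^{(k)}$&$\lambda^{(k+1)}$\\
\hline
$0$&$(46;0)$&$(46;2576)$&$(46;0)$&$(45;14)$\\
$1$&$(45;14)$&$(-39;2534)$&$(-39;14)$&$(46;-7)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
With the full splitting, the shift $I+D_{\A}$ preserves linear convergence on all diagonally stable problems, even when it destroys contractivity. It also extends linear convergence to solvable semidefinite problems. The only obstruction there is a nonzero purely imaginary eigenvalue of $(2I+D_{\A})^{-1}\A$, which already prevents convergence for the linear system. For other splittings we have obtained a sufficient condition, not a characterization, and no fixed relaxation parameter makes NPSOR converge on all symmetric positive definite problems.

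\end{document}
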